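# The Bandit Survey Problem: Many Options Cost No More Than Two

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bandit survey problem, an algorithm buys answers to an $n$-option question from $k$ crowds until it can name the correct option. For uniform costs, Abraham, Alonso, Kandylas and Slivkins obtained expected cost about $(f^*)^{-(k+2)}$, where $f^*$ is the largest gap of a mixture of crowds.

We obtain cost $O(G(\log\frac1\delta+k+\log\log 3G))$ at error rate $\delta$, for arbitrary costs and with no dependence on $n$. Here $G$ measures the cost of separating the hardest single wrong option, using the crowd best suited to it. For uniform costs it is at most $(f^*)^{-2}$, and it can be $k^2$ times smaller. Each term is necessary. The bound improves when many crowds are useful, and is nearly optimal for every profile of crowd qualities. A second algorithm is within a factor $1+o(1)$ of every $\delta$-correct algorithm as $\delta\to0$, with an explicit overhead that is logarithmic in $n$.

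## 1 Introduction

A requester with a multiple-choice question can often choose among several pools of workers, which differ in price and in the mistakes they make. One pool may rule out the second option quickly, and another the third. Abraham et al. [AAKS13] formalized this as the *bandit survey problem*. They showed that a mixture of pools can be far better than any single pool, and left open the cost of competing with the best mixture.

**The model.** There are $k$ crowds and a set $\mathcal O$ of $n\ge2$ options. Asking crowd $i$ costs a known amount $c_i$ and returns an independent sample from an unknown distribution $D_i$ on $\mathcal O$. We scale the costs so that $\min_i c_i=1$. The correct answer $x^*$ is the unique mode of every $D_i$. An algorithm is *$\delta$-correct* if, on every instance, it stops with a wrong answer with probability at most $\delta$. Its *cost* is its expected total payment.

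Write $L=\log\frac1\delta$, $p_i=D_i(x^*)$ and $\Delta_i(y)=p_i-D_i(y)$. A distribution $\mu$ over crowds has *induced gap* $f(\mu)=\min_{y\ne x^*}\sum_i\mu_i\Delta_i(y)$. Let $f^*=\max_\mu f(\mu)$.

**Our focus.** The *randomized benchmark* draws crowds from the best fixed $\mu$. For uniform costs and time horizon $T$, [AAKS13, Section 6] achieves cost
$$O\big((f^*)^{-(k+2)}\sqrt{\log T}\big).$$
The bi-criteria form of this result [AAKS13, Section 7] has error rate $(k+1)\delta$ and cost $O(L\log T)\cdot\mathrm{bench}^{1+k/2}$, where $\mathrm{bench}$ is the benchmark's cost. That paper asks for a better bound, for non-uniform costs, and for one algorithm that also does well against the best single crowd.

**Our contributions.**

**(1)** We compete with a *pairwise benchmark*, which chooses a different crowd for each wrong option and pays only for the hardest option:
$$G=\max_{y\ne x^*}\ \min_i\ \frac{c_i}{\Delta_i(y)^2}.$$
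Our algorithm must eliminate all $n-1$ wrong options. Yet its cost is $O(G(L+k+\log\log3G))$, with an absolute constant (Theorem 4.1). All three terms are necessary already for two options (Theorem 4.3).

**(2)** The same algorithm avoids the linear dependence on $k$ when it can. If each wrong option is separated well by $m$ crowds, then $k$ is replaced by at most $\frac km\log_2 2k$, without knowledge of $m$. We prove a lower bound for every profile of crowd qualities. It matches up to this logarithm and the iterated-logarithm term.

**(3)** We attain the exact leading constant. Each instance has a characteristic cost $H$, and every $\delta$-correct algorithm pays at least $H(L-1)$ on it. Our second algorithm pays at most
$$H\Big(L+O\big(\sqrt{kL\log n}+k\log n+\log\log3H\big)\Big)$$
(Theorem 5.1), although the instance has $k(n-1)$ unknown parameters. The term $k\log n$ is necessary. The square-root term is tight for fixed $n$, but we leave a factor $\sqrt{\log n}$ open in it.

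**(4)** The results above use our own stopping rules. With uniform costs and the stopping rule of [AAKS13], whose quality parameter we call $q$, we achieve cost $(q+O(\sqrt k))^2/(f^*)^2$ (Theorem 6.2).

**Preliminaries and notation.** Throughout, $\delta\le1/10$. The letters $C,c$ denote positive absolute constants, which may change from line to line. For a random variable, $\|Z\|_r=(\mathbb E|Z|^r)^{1/r}$.

Let $N_i$ count the queries to crowd $i$. Let $E$ be an event determined by the run, on which the run is finite. For two tuples of response distributions, the chain rule and data processing give (see [KCG16, Lemma 1])
$$\sum_i\mathbb E[N_i]\,\mathrm{KL}(D_i\|D_i')\ \ge\ \mathrm{kl}(\mathbb P(E),\mathbb P'(E))\ \ge\ \mathbb P(E)\log\frac1{\mathbb P'(E)}-\log2.\tag{1}$$
Suppose $y$ is a mode of every $D_i'$, with ties allowed. Then $D'$ is a limit of instances with answer $y$. So under $D'$, a $\delta$-correct algorithm outputs another option with probability at most $\delta$.

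**Map of the paper.** Section 2 develops tools for one crowd, and Section 3 compares the benchmarks. Sections 4 and 5 present the two algorithms and their lower bounds. Section 6 returns to the objectives of [AAKS13]. Related work, including the origins of our techniques, is in Section 7, and open questions are in Section 8.

## 2 A warm-up: evidence from a single crowd

**Comparisons.** In a batch of $N$ answers with counts $N(\cdot)$, say that $z$ *beats* $y$ if $N(z)-N(y)>2\sqrt{N(z)+N(y)}$.

**Lemma 2.1.** *Let $D$ have mode $x^*$, and let $p=D(x^*)$.*

*(a) A fixed option $z$ beats $x^*$ with probability at most $1/4$.*

*(b) If $N\ge300p/(p-D(y))^2$, then $x^*$ beats $y$ with probability at least $7/8$.*

*(c) Let $p>1/(2s)$ and $N\ge Cp^{-3/2}$. Let $z$ be the most frequent option in a batch, and let $S$ consist of the $\min(5s,n)$ most frequent ones. With probability at least $7/8$, the pair $(z,S)$ has the following property: in a fresh batch, $z$ beats all options outside $S$ with probability at least $7/8$.*

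*Proof.* (a) Given $N(z)+N(x^*)$, the difference of the counts is stochastically dominated by a symmetric random walk. Apply Chebyshev's inequality.

(b) Let $\Delta=p-D(y)$. By Markov's and Chebyshev's inequalities, each of
$$N(x^*)+N(y)\le32Np,\qquad N(x^*)-N(y)\ge N\Delta-4\sqrt{2Np}$$
fails with probability at most $1/16$. Together they suffice once $N\Delta^2>288p$.

(c) The empirical distribution $\hat D$ satisfies $\sum_x\mathbb E(\hat D(x)-D(x))^4\le3p/N^2+1/N^3$. Hence $\|\hat D-D\|_\infty\le p/16$ with probability at least $7/8$.

Suppose this holds in the first batch. Then $D(z)\ge7p/8$. Each option with $D(y)>p/2$ has frequency above $7p/16$, and fewer than $5s$ options have such a frequency. So $D(y)\le p/2$ outside $S$.

If the fresh batch is equally accurate, then $N(z)-N(y)\ge Np/4$ and $N(z)+N(y)\le2Np$ for all $y\notin S$. This suffices since $Np>128$. ∎

**Trials.** A *test* is a repeatable experiment that passes or fails. A *trial* of a test at confidence $\Lambda\ge2$ has stages $r=1,\dots,\lceil\log_2\Lambda\rceil$. Stage $r$ repeats the test $32\cdot2^r$ times, and *abandons* the trial if the fraction of passes is below $\frac12+\frac1{4r}$. A trial that survives all stages is *accepted*.

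**Lemma 2.2.** *Let the test pass with probability $\pi$, and let $R$ be the number of repetitions in the trial. Then $R\le C\Lambda$ and $\mathbb E[R\,\mathbf 1_{\rm abandoned}]\le C$. The trial is accepted with probability at least $3/4$ if $\pi\ge7/8$, and at most $e^{-\Lambda}$ if $\pi\le1/4$.*

*Proof.* The bound on $R$ is immediate. The thresholds of stages $r-1$ and $r$ differ by at least $1/(4r^2)$. So abandoning in stage $r\ge2$ requires one of these two stages to deviate from $\pi$ by $1/(8r^2)$. By Hoeffding's inequality this has probability at most $2\exp(-2^{r-1}/r^4)$, which is summable against $2^r$.

If $\pi\ge7/8$, stage $r$ fails with probability at most $e^{-2^r}$. If $\pi\le1/4$, the last stage is survived with probability at most $e^{-4\Lambda}$. ∎

**Bets.** The last tool is needed only from Section 5 on. For distributions $P,D$ and an option $y$, let
$$K(P,y)=\min\{\mathrm{KL}(P\|Q): y\text{ is a mode of }Q\},\qquad \rho(P,D)=\max_x\big|\sqrt{P(x)}-\sqrt{D(x)}\big|.$$
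Let $\theta>0$ be the unique solution of $\theta-P(y)=\sum_{x\ne y}(P(x)-\theta)_+$. Put $\lambda(y)=P(y)/\theta$, and $\lambda(x)=\max\{1,P(x)/\theta\}$ for $x\ne y$. For $\eta\in(0,1]$, the *bet against $y$ based on $P$* is the function $g=\log((1-\eta)\lambda+\eta)$.

The next lemma shows that coordinatewise accuracy of $P$ is enough, however many options there are.

**Lemma 2.3.** *Let $\rho=\rho(P,D)$.*

*(a) If $y$ is a mode of $D$, then $\mathbb E_De^{g}\le1$.*

*(b) $K(P,y)\le\log 2$, and $|\sqrt{K(P,y)}-\sqrt{K(D,y)}|\le9\rho$.*

*(c) If $\eta\le1/40$, then $\mathbb E_De^{-\eta g}\le e^{-\eta\psi}$, where*
$$\psi=(1-13\eta)K(D,y)-25\Big(\rho\sqrt{K(D,y)}+\rho^2\log\tfrac1\eta\Big).$$

*Proof.* Let $\alpha=1-\lambda(y)=\sum_{x\ne y}(\lambda(x)-1)\in[0,1]$. Part (a) follows from $\mathbb E_D\lambda=1+\sum_{x\ne y}(\lambda(x)-1)(D(x)-D(y))$. By (a) and the inequality $\mathrm{KL}(D\|Q)\ge\mathbb E_Dg-\log\mathbb E_Qe^g$, we have $K(D,y)\ge\mathbb E_Dg$ for every $D$.

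Define $Q(y)=\theta$, and $Q(x)=\min\{P(x),\theta\}$ otherwise. This is a distribution with mode $y$, and $P=\lambda Q$. By concavity, $\mathbb E_Pg\ge(1-\eta)\mathrm{KL}(P\|Q)$. Letting $\eta\to0$ shows that $\hat K:=K(P,y)$ equals $\mathrm{KL}(P\|Q)$, which is at most $\log2$. Keeping only the term $x=y$ below gives
$$\hat K=\sum_xQ(x)\big(\lambda\log\lambda-\lambda+1\big)(x)\ \ge\ \theta\alpha^2/2.\tag{2}$$

For $x\ne y$ we have $0\le g(x)\le\lambda(x)-1$ and $P(x)\le2\theta$. Also $0\le-g(y)\le\log\frac1\eta$, and
$$\sqrt{P(y)}\,|g(y)|\le\sqrt{\theta(1-\alpha)}\,\log\tfrac1{1-\alpha}\le\alpha\sqrt\theta.$$
By (2), it follows that $\sum_x\sqrt{P(x)}\,|g(x)|\le3.5\sqrt{\hat K}$ and $\mathbb E_Pg^2\le6\hat K$.

Pointwise, $P-2\rho\sqrt P\le D\le P+2\rho\sqrt P+\rho^2\le 2P+2\rho^2$. Therefore
$$\mathbb E_Dg\ge(1-\eta)\hat K-7\rho\sqrt{\hat K}-\rho^2\log\tfrac1\eta,\qquad\mathbb E_Dg^2\le12\hat K+2\rho^2\big(1+\log^2\tfrac1\eta\big).\tag{3}$$

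If $0<\rho<\sqrt{\hat K}$, take $\eta=\rho/\sqrt{\hat K}$ in (3) to get $K(D,y)\ge\hat K-9\rho\sqrt{\hat K}$. Thus $\sqrt{\hat K}-\sqrt{K(D,y)}\le9\rho$, which is trivial for other values of $\rho$. Symmetry gives (b).

For (c), note that $-\eta g\le1$, so $\mathbb E_De^{-\eta g}\le\exp(-\eta(\mathbb E_Dg-\eta\,\mathbb E_Dg^2))$. By (3),
$$\mathbb E_Dg-\eta\,\mathbb E_Dg^2\ge(1-13\eta)\hat K-7\rho\sqrt{\hat K}-(2+\log\tfrac1\eta)\rho^2.$$
By (b), this is at least $(1-13\eta)K(D,y)-25\rho\sqrt{K(D,y)}-(65+\log\frac1\eta)\rho^2\ge\psi$. ∎

## 3 Omniscient benchmarks

Fix an instance. Let $\mathrm{bench}$ be the least cost of drawing crowds from a fixed $\mu$ and passing the answers to a single-crowd stopping rule with worst-case error at most $\delta$. Both $\mu$ and the rule may be tailored to the instance. Restricting $\mu$ to point masses gives the deterministic benchmark. We impose no time horizon, since a rule forced to answer by a fixed time cannot have small error on all instances.

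Let $\mathrm{OPT}$ be the infimum of the costs of all $\delta$-correct algorithms on this instance. Define the *characteristic cost* $H\ge1$ by
$$\frac1H=\max_w\min_{y\ne x^*}\sum_iw_i\frac{K(D_i,y)}{c_i},\tag{4}$$
where $w$ ranges over distributions on crowds.

**Lemma 3.1.** *We have $H(L-1)\le\mathrm{OPT}\le\mathrm{bench}$. Moreover, $G\le(\sum_i\mu_ic_i)/f(\mu)^2$ for every $\mu$.*

*Proof.* Take a $\delta$-correct algorithm of finite cost. Apply (1) with $D_i'$ the minimizer in $K(D_i,y)$, and with $E$ the event that the output is $x^*$. This gives
$$\sum_i\mathbb E[N_i]K(D_i,y)\ge\mathrm{kl}(1-\delta,\delta)\ge L-1\qquad\text{for all }y\ne x^*.\tag{5}$$
Now take $w_i\propto c_i\mathbb E[N_i]$ in (4). Every mixture of crowds has mode $x^*$, so the benchmark is a $\delta$-correct algorithm.

Finally, if $y$ attains $G$, then $f(\mu)\le\sum_i\mu_i\Delta_i(y)\le\sum_i\mu_i\sqrt{c_i/G}\le\sqrt{\sum_i\mu_ic_i/G}$. ∎

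The last inequality can be very loose. Take unit costs and options $x^*,y_1,\dots,y_k$. Let crowd $i$ be uniform on all options except $y_i$, with an arbitrarily small tilt towards $x^*$. In the limit $G=k^2$, whereas $(f^*)^{-2}=k^4$.

## 4 Crowd selection against the pairwise benchmark

Call $a_i(y)=\Delta_i(y)^2/c_i$ the *rate* of crowd $i$ against $y$. Let $1/G_m(y)$ be the average of the $m$ largest rates against $y$. Put
$$\phi(m)=\min\{\log_2^2(2m),\ \log_2(2k)\},\qquad\kappa_m=\frac km\,\phi(m).$$
The function $\phi$ is nondecreasing, $\kappa_1=k$, and $\kappa_m\ge\log_2 2k$. Also $\sum1/\phi(m)\le3$, where the sum is over powers of two $m\le k$.

**Theorem 4.1.** *There is a $\delta$-correct algorithm whose cost on every instance is at most*
$$C\max_{y\ne x^*}\ \min_{1\le m\le k}\ G_m(y)\Big(L+\kappa_m+\log\log 3G_m(y)\Big).\tag{6}$$
*In particular, taking $m=1$, its cost is $O(G(L+k+\log\log3G))$.*

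The number of options disappears because two effects cancel. Let $p$ be the largest value of $p_i$ among the useful crowds. The crowd attaining it cheaply rules out all but $O(1/p)$ options. In every useful crowd, a comparison of two options has variance $O(p)$, so each remaining option costs only an $O(p)$ fraction of the budget. The algorithm must exploit this without knowing $p$, $x^*$ or the useful crowds.

### 4.1 The algorithm

**Searches.** A *search with parameters $(B,\Lambda)$* goes through the scales $m=1,2,4,\ldots\le k$. At scale $m$ it performs $\lceil40k/m\rceil$ trials at confidence $\Lambda+\log 82k$. Each trial draws a crowd $i$ uniformly at random. Each repetition of its test uses a fresh batch of
$$\Big\lfloor\frac{B}{c_i(\Lambda+\kappa_m)}\Big\rfloor$$
answers from that crowd. The search *succeeds*, and ends, at its first accepted trial. We use two kinds of search.

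- In a *duel of $z$ against $y$*, the test is that $z$ beats $y$.
- In an *$s$-list search*, each trial first uses one batch to form $(z,S)$ as in Lemma 2.1(c). The test is that $z$ beats all options outside $S$. On success the search returns $S$.

**Epochs.** Epoch $j=1,2,\dots$ sets $B=2^j$ and $\Lambda=L+2\log j+5$. It uses fresh answers and has three phases.

1. *Shortlist.* For each power of two $s\le n$, run an $s$-list search with parameters $(Bs^{-1/4},\Lambda s^{1/4})$. Let $S$ be the shortest list returned, or $\mathcal O$ if there is none.

2. *Knockout.* Run a balanced knockout tournament on $S$. A match $(z,z')$ in round $r$ consists of $2r-1$ duels of $z$ against $z'$, with parameters $(B/|S|,\Lambda)$. Option $z$ advances if most of them succeed, and $z'$ advances otherwise. Let $\hat x$ be the winner.

3. *Verification.* For each $y\in S\setminus\{\hat x\}$, repeat a duel of $\hat x$ against $y$ until it succeeds. The $r$-th attempt for $y$ has *weight* $r$ and parameters $(rB/|S|,r\Lambda)$. End the epoch if the next attempt would take the total weight above $2|S|$. If every $y$ has been defeated, output $\hat x$.

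### 4.2 Analysis: upper bound

**Lemma 4.2.** *A search with parameters $(B,\Lambda)$ costs $O(B)$. A duel against $x^*$ succeeds with probability at most $e^{-\Lambda}$. A list search returns a list omitting $x^*$ with probability at most $e^{-\Lambda}$.*

*Proof.* By Lemma 2.2, the abandoned trials and preliminary batches cost at most
$$C\sum_m\frac km\cdot\frac B{\kappa_m}=CB\sum_m\frac1{\phi(m)}=O(B).$$
At most one trial is accepted, and it costs at most $CB(\Lambda+\log82k)/(\Lambda+\kappa_m)=O(B)$. There are at most $82k$ trials, so the error bounds follow from Lemmas 2.1(a) and 2.2. ∎

*Proof of Theorem 4.1.*

**Correctness.** A wrong output requires a list omitting $x^*$ or a successful verification duel against $x^*$. In epoch $j$ this has probability at most
$$\sum_{s=1,2,4,\dots}e^{-\Lambda s^{1/4}}+\sum_{r\ge1}e^{-r\Lambda}\le3e^{-\Lambda}=3e^{-5}\delta/j^2.$$
The sum over $j$ is less than $\delta$.

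**Cost of an epoch.** The shortlist costs $O(\sum_sBs^{-1/4})=O(B)$. Round $r$ of the knockout has at most $|S|/2^{r-1}$ matches, so there are $O(|S|)$ duels, each costing $O(B/|S|)$. The cap on the weights bounds the cost of verification by $O(B)$.

For each $y\ne x^*$, fix a minimizer $m=m(y)$ in (6). Let $C^*$ be a large absolute constant. Call an epoch *rich* if
$$B\ge C^*G_{m(y)}(y)\,(\Lambda+\kappa_{m(y)})\qquad\text{for all }y\ne x^*.$$
If $B=vG_m(y)$ with $v\ge1$, then $\log j\le\log(1+\log_2G_m(y))+\log(1+\log_2v)$. So every epoch in which $B$ exceeds a suitable constant multiple of (6) is rich.

It remains to show that a rich epoch stops with probability at least $3/4$. The expected costs of the later epochs then decrease geometrically.

**Useful crowds.** Fix $y$ and $m=m(y)$. Among the $m$ crowds with the largest rates against $y$, let $\Gamma_y$ consist of those with $a_i(y)\ge1/(2G_m(y))$. Give them masses $\omega_i=a_i(y)G_m(y)/m$. These masses lie in $[\frac1{2m},1]$ and sum to at least $1/2$.

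Let $m_i$ be the largest power of two not exceeding $\min\{m,1/\omega_i\}$. Then $1/(4\omega_i)\le m_i\le1/\omega_i$. Since $\Lambda+\kappa_{m_i}\le\frac m{m_i}(\Lambda+\kappa_m)$, a rich epoch satisfies
$$\frac{B}{c_i(\Lambda+\kappa_{m_i})}\ \ge\ \frac{C^*G_m(y)\,m_i}{c_i\,m}\ \ge\ \frac{C^*}{4\Delta_i(y)^2}.\tag{7}$$

We use the following observation twice. Let $\Gamma\subseteq\Gamma_y$ have mass at least $1/4$. Suppose each $i\in\Gamma$ is assigned a search in which a trial on crowd $i$ at scale $m_i$ is accepted with probability at least $1/2$. Trials are independent, so all the assigned searches fail with probability at most
$$\exp\Big(-\sum_{i\in\Gamma}\frac{40k}{m_i}\cdot\frac1{2k}\Big)\le\exp\Big(-20\sum_{i\in\Gamma}\omega_i\Big)\le e^{-5}<0.01.\tag{8}$$

Let $p(y)$ be an $\omega$-weighted median of $p_i$ over $i\in\Gamma_y$, and let $p=\max_yp(y)$.

**The shortlist is short.** Take $y$ with $p(y)=p$, and let $\Gamma=\{i\in\Gamma_y:p_i\ge p\}$. Assign to $i$ the $s$-list search with $\frac1{2s}<p_i\le\frac1s$. By (7) and $\Delta_i(y)\le p_i$, its batch size at scale $m_i$ is, before rounding, at least
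$$s^{-1/2}\,\frac{C^*}{4\Delta_i(y)^2}\ge\frac{C^*}4\,p_i^{-3/2}.$$
By Lemmas 2.1(c) and 2.2, such a trial is accepted with probability at least $\frac78\cdot\frac34$. All the assigned searches have $s\le1/p$. So (8) and Lemma 4.2 show that, with probability at least $0.96$, we have $|S|\le5/p$ and $x^*\in S$. Condition on such a list.

**The duels are cheap.** Take any $y\in S\setminus\{x^*\}$, and let $\Gamma=\{i\in\Gamma_y:p_i\le p\}$. This set has mass at least $1/4$, because $p\ge p(y)$. In any duel of $x^*$ against $y$, the batch size of $i\in\Gamma$ at scale $m_i$ is, before rounding, at least
$$\frac{C^*}{4|S|\,\Delta_i(y)^2}\ge\frac{C^*p_i}{20\,\Delta_i(y)^2}.$$
By Lemma 2.1(b), Lemma 2.2 and (8), the duel succeeds with probability at least $0.99$. A duel against $x^*$ succeeds with probability at most $0.01$.

Thus $x^*$ loses in round $r$ with probability at most $\binom{2r-1}r0.01^r\le0.04^r$, and it wins the knockout with probability at least $0.95$.

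Suppose it wins. The first attempts in verification have total weight below $|S|$. Without the cap, the other attempts have expected total weight at most $|S|\sum_{r\ge2}r\,0.01^{r-1}\le0.03|S|$. So the cap ends the epoch with probability at most $0.03$. Altogether, a rich epoch fails to stop with probability at most $0.12$. ∎

### 4.3 Analysis: lower bounds

A *profile* is a sequence $a_1\ge\dots\ge a_k\ge0$ with $0<a_1\le1/(4\max_ic_i)$. For uniform costs, the last condition says that the corresponding gaps are at most $1/2$. An instance *meets* the profile if, for all $y\ne x^*$ and all $m$, at least $m$ crowds have rate at least $a_m$ against $y$. In that case
$$G_m(y)\le\bar G_m:=\frac m{a_1+\dots+a_m}.$$

**Theorem 4.3.** *Let $\delta\le e^{-20}$, and fix a $\delta$-correct algorithm.*

*(a) For all costs and every profile, its cost on some instance meeting the profile is at least $\frac1{60}\min_m\bar G_m(L+k/m)$.*

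*(b) For uniform costs, its cost is at least $\frac13G\log\log G$ on a sequence of instances with $G\to\infty$.*

The profile $(1/G,0,\dots,0)$ gives the bound $G(L+k)/60$.

The hard instances are *coin instances*: all crowds are supported on the same two options. A coin with gap $\epsilon$ has divergence
$$d(\epsilon)=\sum_{j\ge1}\frac{\epsilon^{2j}}{2j(2j-1)}\in[\epsilon^2/2,\ \epsilon^2]$$
from a fair coin. Its divergence from a coin with gap $\epsilon'$ is at most $(\epsilon-\epsilon')^2/(1-\epsilon'^2)$.

*Proof.* Let $\tau$ be the total payment. Consider a coin instance with gaps $\sqrt{c_ia}$. We claim that
$$\mathbb P\big(\tau\le L/(20a)\big)\le1/10.\tag{9}$$
Truncate the run just before its payment would exceed $L/(20a)$, and compare with fair coins. By (1), the truncated run outputs $x^*$ with probability at most $(L/20+\log2)/L<0.09$. Wrong outputs add at most $\delta$. This proves (9).

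(a) Let $V=\min_m\bar G_m(L+k/m)$ and $a=2L/V\le2a_1$. Suppose exactly $m$ entries of the profile exceed $a$. If $m\ge1$, then $V\le V/2+k/(a_1+\dots+a_m)$. So in every case $a_1+\dots+a_m\le2k/V$.

Assign the rates $\max\{a,a_i\}$ to the crowds by a uniformly random permutation. Every resulting coin instance meets the profile. Truncate the run at payment $V/40=L/(20a)$. The divergence of the run with all rates $a$ from the run on the permuted instance has average at most
$$\frac V{40k}\cdot\frac43(a_1+\dots+a_m)\le\frac1{15}.$$
By Pinsker's inequality and (9), some permuted instance has $\mathbb P(\tau>V/40)\ge0.7$.

(b) Give all crowds gap $\epsilon_j=1/j!$, so that $G=\epsilon_j^{-2}$ and $\log\log G\sim\log j$. Suppose the cost is at most $\frac12\epsilon_j^{-2}\log j$ for all large $j$.

The events $E_j=\{\epsilon_j^{-2}<\tau\le2\epsilon_j^{-2}\log j\}$ are disjoint. By (9) and Markov's inequality, $E_j$ has probability at least $1/2$ on the $j$-th instance. By (1), it has probability at least $1/(4j)$ under fair coins. These numbers have infinite sum, a contradiction. ∎

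## 5 Crowd selection against all algorithms

Gaps determine $\mathrm{OPT}$ only up to factors that depend on $n$. We now compete with $\mathrm{OPT}$ itself. Let $\ell=\log2n$.

**Theorem 5.1.** *There is a $\delta$-correct algorithm whose cost on every instance is at most*
$$H\Big(L+C\big(\sqrt{k\ell L}+k\ell+\log\log3H\big)\Big).$$

### 5.1 The algorithm

Let $\eta=\min\{1/40,\sqrt{k\ell/L}\}$. Each time step distributes one unit of credit among the crowds. Let $M_i(t)$ be the total credit of crowd $i$ at time $t$, with $M_i(1)=1/k$. By time $t$ this crowd has been asked exactly $\lfloor M_i(t)/c_i\rfloor$ times, so the total payment is at most $t$. Let $\hat D_{i,t}$ be its empirical distribution, taken to be uniform before its first answer.

**Crowd selection.** Define
$$\beta(s,t)=2\sqrt{\frac\ell s}\Big(\frac t{ks}\Big)^{1/8},\qquad I_{i,t}(y)=\sqrt{K(\hat D_{i,t},y)/c_i}+9\beta(M_i(t),t).$$
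Choose an option $x_t$ and a distribution $w_t$ attaining
$$V_t=\max_{x,w}\ \min_{y\ne x}\ \sum_iw_iI_{i,t}(y)^2.$$
This takes $n$ linear programs. Set $M_i(t+1)=M_i(t)+(1-\eta)w_{i,t}+\eta/k$.

**Stopping rule.** An answer $X$ from crowd $i$ adds $g(X)$ to the score of each option $y$. Here $g$ is the bet against $y$ based on the empirical distribution of that crowd's earlier answers. Let $W_y(t_0,T)$ be the score gained in the time interval $(t_0,T]$.

Option $y$ is permanently *refuted* once $W_y(2^j,T)\ge L+2\log(j+2)$ for some $j\ge0$. Stop when at most one option is unrefuted, and output it. If none is left, output any option.

### 5.2 Analysis: upper bound

Imagine each crowd's answers drawn in advance. Let $P_{i,N}$ be the empirical distribution of the first $N$ answers of crowd $i$. The maximal Chernoff bound, together with $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$ and a union bound over options, gives
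$$\mathbb P\Big(\sup_{N\ge m}\rho(P_{i,N},D_i)^2>\frac{\ell+z}m\Big)\le e^{-z}\qquad(m\ge1,\ z\ge0).\tag{10}$$
Write $\rho_i(s)=\rho(P_{i,\lfloor s/c_i\rfloor},D_i)/\sqrt{c_i}$ for the scaled error at credit $s$. The next lemma is proved in the appendix, using only (10), $\rho\le1$ and $\ell\ge1$.

**Lemma 5.2.** *(a) The variables $\zeta_{i,t}=\sup_{s>0}(\rho_i(s)-\beta(s,t))_+$ satisfy $\|\zeta_{i,t}\|_4\le C\sqrt{k\ell/t}$.*

*(b) Fix $T$, and let $u=T/k$. There are decreasing random functions $r_i$ such that, for all $s>0$ and $t\le T$,*
$$\rho_i(s)+\beta(s,t)\le r_i(s)\le\sqrt3\,r_i(2s).$$
*For any random $A_i\ge0$ with $\sum_iA_i\le T$, there are $X_i\ge0$ with $\|\sum_iX_i\|_2\le Ck\ell$ such that*
$$\Big(\int_{s}^{s+A_i}r_i\Big)^2\le X_i(A_i+u)\quad(s\ge0),\qquad\int_s^{s+A_i}r_i^2\le\frac{X_i}{\sqrt\eta}\quad(s\ge\eta^2u).$$

**Lemma 5.3.** *Let $T\ge k/\eta^2$ be an integer, and let $t_0$ be the power of two in $[\eta T,2\eta T)$. There is a random variable $Z_T$ with $\|Z_T\|_2\le Ck\ell$ such that*
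$$\min_{y\ne x^*}W_y(t_0,T)\ge(1-18\eta)\,T/H-Z_T/\eta.$$

*Proof.* Sums over $t$ run from $t_0$ to $T-1$. In this range $M_i(t)\ge\eta^2u\ge1$. Let $\sigma_i(y)=\sqrt{K(D_i,y)/c_i}$. By Lemma 2.3(b), for every option $y$,
$$\sigma_i(y)-9\zeta_{i,t}\le I_{i,t}(y)\le\sigma_i(y)+9r_i(M_i(t)).\tag{11}$$

*Step 1: the optimistic values are large.* Let $w^*$ attain (4), and let $U_t=9(\sum_iw_i^*\zeta_{i,t}^2)^{1/2}$. Using the candidate $(x^*,w^*)$ and Minkowski's inequality,
$$V_t\ge(H^{-1/2}-U_t)_+^2\ge1/H-2U_t/\sqrt H.$$
Put $U=(\sum_tU_t)^2/T$. Lemma 5.2(a) gives $\|U\|_2\le Ck\ell$. By the AM–GM inequality,
$$\sum_tV_t\ge(1-3\eta)\,T/H-U/\eta.\tag{12}$$

*Step 2: the information bought is large.* Fix $y\ne x^*$, and write $\sigma_i=\sigma_i(y)$ and $A_i=M_i(T)-M_i(t_0)$. Define
$$J=\sum_i\sigma_i^2A_i,\qquad J_0=\frac{\eta(T-t_0)}k\sum_i\sigma_i^2,\qquad\mathcal E=\sum_i\int_{M_i(t_0)}^{M_i(T)}\big(\sigma_ir_i+r_i^2\log\tfrac1\eta\big).$$
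At every step,
$$V_t\le\sum_iw_{i,t}\big(\sigma_i+9r_i(M_i(t))\big)^2.$$
If $x_t=x^*$, this follows from (11) for $y$. Otherwise it follows from (11) for $x^*$, because $\sigma_i(x^*)=0$.

Since $M_i(t+1)\le2M_i(t)$, sums of $r_i$ and $r_i^2$ against the credit increments are at most three times the corresponding integrals. Hence
$$(1-\eta)\sum_tV_t\le J-J_0+C\mathcal E.\tag{13}$$

*Step 3: the score follows the information.* Let $\Psi_y$ be the sum of the quantities $\psi$ of Lemma 2.3(c) over the answers received in $(t_0,T]$. That lemma gives $\mathbb E\exp(\eta(\Psi_y-W_y))\le1$. So $F=\eta\max_y(\Psi_y-W_y)_+$ satisfies $\mathbb P(F>\ell+z)\le e^{-z}$, and $\|F\|_2\le C\ell$.

The $(N+1)$-st answer of crowd $i$ contributes to $\Psi_y$ the integral over $[Nc_i,(N+1)c_i)$ of
$$(1-13\eta)\sigma_i^2-25\big(\sigma_i\rho_i(s)+\rho_i(s)^2\log\tfrac1\eta\big).$$
This integrand has absolute value at most $C/(\eta c_i)$. Moving the endpoints of the whole range of integration to $M_i(t_0)$ and $M_i(T)$ therefore changes the integral by at most $C/\eta$. Thus
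$$W_y\ge(1-13\eta)J-C\mathcal E-(Ck+F)/\eta.\tag{14}$$

*Step 4: absorbing the errors.* Combining (14) with $(1-14\eta)$ times (13) gives
$$W_y\ge(1-15\eta)\sum_tV_t+\big[\eta J+\tfrac12J_0-C\mathcal E\big]-(Ck+F)/\eta.$$
We have $\eta J+\frac12J_0\ge\frac\eta4\sum_i\sigma_i^2(A_i+u)$. By Lemma 5.2(b),
$$\mathcal E\le\sum_i\Big(\sigma_i\sqrt{X_i(A_i+u)}+X_i/\eta\Big).$$
By AM–GM, the bracket is therefore at least $-C\sum_iX_i/\eta$. Now apply (12) and take $Z_T=U+F+Ck+C\sum_iX_i$, which does not depend on $y$. ∎

*Proof of Theorem 5.1.* By Lemma 2.3(a), $\exp W_{x^*}(2^j,\cdot)$ is a nonnegative supermartingale. By Ville's inequality, $x^*$ is ever refuted with probability at most $\sum_{j\ge0}\delta/(j+2)^2<\delta$. Otherwise the output cannot be wrong.

Let $\tau$ be the time at which the algorithm stops. For $2^j\le T$,
$$2\log(j+2)\le2\log(2+\log_2H)+2\log(1+T/H)\le2\log(2+\log_2H)+\eta T/H+1/\eta.$$
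Set
$$T_1=\frac{H}{1-19\eta}\Big(L+1600k+2\log(2+\log_2H)+\frac1\eta\Big),$$
which is at least $k/\eta^2$. For an integer $T>T_1$, Lemma 5.3 shows that $\tau>T$ implies $Z_T\ge\eta(T-T_1)/(2H)$. Hence
$$\mathbb P(\tau>T)\le\min\Big\{1,\ \Big(\frac{CHk\ell}{\eta(T-T_1)}\Big)^2\Big\}.$$
Summing over $T$ gives $\mathbb E\tau\le T_1+CHk\ell/\eta$. To finish, use $1/(1-19\eta)\le1+38\eta$, $\eta L\le\sqrt{k\ell L}$ and $k\ell/\eta\le40k\ell+\sqrt{k\ell L}$. ∎

### 5.3 Analysis: lower bounds

For uniform costs, a coin instance with largest gap $\epsilon\le1/3$ has $H=1/d(\epsilon)$. Indeed, by Pinsker's inequality each option of probability zero has $K\ge1/8\ge d(\epsilon)$. So Theorem 4.3(b) already shows that the term $H\log\log H$ is necessary.

**Theorem 5.4.** *Let the costs be uniform, $k\ge2$ and $\delta\le e^{-20}$. Every $\delta$-correct algorithm has cost*

*(a) at least $H(L-1+c\min\{L,\sqrt{kL}\})$ on some instance, and*

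*(b) at least $cHk\log n$ on some instance.*

*Proof.* Let $\tau$ be the number of queries, and fix any $\epsilon\in(0,1/6]$.

(a) Let $\gamma=\frac12\min\{1,\sqrt{k/L}\}$ and $T=\lfloor L/(20\epsilon^2)\rfloor$. When all crowds are coins with gap $\epsilon$, some crowd $j$ receives at most $T/k$ of the first $T$ queries in expectation. Let $E$ be the event that $\tau>T$ and crowd $j$ receives at most $3T/4$ of these queries. By (9) and Markov's inequality, $\mathbb P(E)\ge\frac13-\frac1{10}$.

Raise the gap of crowd $j$ to $\epsilon'=(1+\gamma)\epsilon$. The divergence over the first $T$ queries is at most $\frac Tk\cdot\frac{16}{15}\gamma^2\epsilon^2\le\frac1{75}$. So on the new instance $\mathbb P(E)\ge1/10$, and
$$\mathbb E[\tau-N_j]\ge T/40\ge cHL.$$
By (5), $\mathbb E\tau\ge H(L-1)+(1-d(\epsilon)/d(\epsilon'))\,\mathbb E[\tau-N_j]$. Finally, $1-d(\epsilon)/d(\epsilon')\ge1-(1+\gamma)^{-2}\ge\gamma$.

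(b) Let $D^x$ give probability $(1+\epsilon)/n$ to $x$, and equal probabilities to the other options. By (2), $K(D^x,y)\ge\epsilon^2/(16(n-1))$ for $y\ne x$. So any instance containing $D^x$ has $H\le16(n-1)/\epsilon^2$.

Let $N=\lfloor\frac{n-1}{\epsilon^2}\log(1+\frac n{100})\rfloor$, and truncate the run after $T=\lfloor k(N+1)/20\rfloor$ queries. Let $\mathbb P_0$ be the law when all crowds are uniform. Some crowd $j$ has $\mathbb P_0(N_j>N)\le1/20$.

Let $\mathbb P_x$ be the law when crowd $j$ is changed to $D^x$. Let $R_x$ be the likelihood ratio of that crowd's first $N$ answers. Under $\mathbb P_0$, for $x\ne x'$,
$$\mathrm{Var}(R_x)=\Big(1+\frac{\epsilon^2}{n-1}\Big)^N-1\le\frac n{100},\qquad\mathrm{Cov}(R_x,R_{x'})=\Big(1-\frac{\epsilon^2}{(n-1)^2}\Big)^N-1\le0.$$
So $\frac1n\sum_xR_x$ has variance at most $1/100$, which gives $\frac1n\sum_x\mathbb P_x(N_j>N)\le1/10$. Moreover,
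$$\frac1n\sum_x\mathbb P_x(N_j\le N,\ \text{output }x)\le\frac1n\,\mathbb E_0\max_xR_x\le\frac1n\Big(1+\sqrt{\textstyle\sum_x\mathrm{Var}(R_x)}\Big)\le0.6.$$

Hence for some $x$, the truncated run outputs $x$ with probability at most $0.7$ under $\mathbb P_x$. Tilt the other crowds slightly towards $x$, keeping this probability below $0.8$. The result is a valid instance with $\mathbb P(\tau>T)\ge0.1$. Its cost is at least $k(N+1)/200\ge cHk\log n$. ∎

## 6 The bi-criteria objective and a fixed stopping rule

Theorem 5.1 and Lemma 3.1 replace the power $1+k/2$ in the bi-criteria bound by $1$, with no slack in the error rate.

**Corollary 6.1.** *For arbitrary costs, one $\delta$-correct algorithm has cost at most*
$$\bigg(1+C\sqrt{\frac{k\log n}L}+C\,\frac{k\log n+\log\log(3\,\mathrm{bench})}L\bigg)\cdot\mathrm{bench}.$$
*The same holds with $\mathrm{OPT}$ or the deterministic benchmark in place of $\mathrm{bench}$.*

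The other objective in [AAKS13] fixes the stopping rule. The rule $R_q$ used there stops when, after $N$ answers in total, the leading option is ahead by more than $q\sqrt N$. A time horizon, or further copies of the rule for individual crowds, can only make it stop sooner.

**Theorem 6.2.** *For uniform costs, there is a crowd-selection algorithm whose cost under $R_q$ is at most $(q+C\sqrt k)^2/(f^*)^2$, for every $q>0$.*

*Proof.* Redefine $\rho(P,D)$ as the Euclidean distance divided by $\sqrt2$, and set $\ell=1$.

The Euclidean error of $P_{i,N}$ is a reverse submartingale in $N$. At $N=m$ it has mean at most $m^{-1/2}$ and bounded differences $\sqrt2/m$. By McDiarmid's exponential moment bound and Doob's inequality, its supremum over $N\ge m$ exceeds $(1+\sqrt z)/\sqrt m$ with probability at most $e^{-z}$. So (10) holds, and Lemma 5.2 applies.

Ask each crowd once, and set $M_i(k)=1$. For $t\ge k$, use the index
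$$I_{i,t}(y)=\max_x\hat D_{i,t}(x)-\hat D_{i,t}(y)+2\beta(M_i(t),t).$$
Let $(x_t,w_t)$ maximize $\min_{y\ne x}\sum_iw_iI_{i,t}(y)$, and set $M_i(t+1)=M_i(t)+w_{i,t}$.

The index lies between $\Delta_i(y)-2\zeta_{i,t}$ and $\Delta_i(y)+2r_i(M_i(t))$. Let $\mu^*$ attain $f^*$. The case distinction in Step 2 of Lemma 5.3 gives, for every $y\ne x^*$,
$$\sum_iw_{i,t}\big(\Delta_i(y)+2r_i(M_i(t))\big)\ge f^*-2\sum_i\mu_i^*\zeta_{i,t}.$$
At time $T$, the lead of $x^*$ over $y$ is at least $\sum_iM_i(T)\big(\Delta_i(y)-2r_i(M_i(T))\big)-k$. Summing the display over $k\le t<T$ shows that this is at least
$$f^*T-2k-2\sum_{t,i}\mu_i^*\zeta_{i,t}-C\sum_i\int_0^{M_i(T)}r_i\ =:\ f^*T-Z_T\sqrt T.$$
By Lemma 5.2(b) and Cauchy–Schwarz, the sum of the integrals is at most $(2T\sum_iX_i)^{1/2}$. With Lemma 5.2(a), this gives $\|Z_T\|_4\le b:=C\sqrt k$.

If the rule has not stopped by time $T\ge k$, then $Z_T\ge f^*\sqrt T-q$. Hence the cost is at most
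$$k+1+\frac1{(f^*)^2}\int_0^\infty2v\,\min\Big\{1,\frac{b^4}{(v-q)_+^4}\Big\}\,dv\ \le\ k+1+\frac{(q+2b)^2}{(f^*)^2}.\qquad∎$$

## 7 Related work

We know of no later paper that treats the randomized benchmark of [AAKS13]. Two general theories come closest.

Bandits with concave rewards [AD14] admit square-root regret. We regard the exponent $2$ in $f^*$, up to logarithms and for uniform costs, as within reach of those methods, and Theorem 6.2 sharpens that approach. Maximizing the induced gap gives bounds in terms of $f^*$, however, and not in terms of $G$ or $H$.

Characteristic costs such as $H$ go back to Chernoff [Che59]. Track-and-Stop [GK16] and cost-aware variants [WSZS25] attain them as $\delta\to0$. Finite-confidence bounds are proved in [DKM19, PBC25] for one-parameter arms with means in a compact range. Their lower-order terms are superlinear in $H$; for Optimistic Track-and-Stop [DKM19] they include a term of order $kH^2$, up to logarithms. Theorem 5.1 is linear in $H$ up to the unavoidable iterated logarithm, and it allows arbitrary categorical responses.

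Section 5 borrows the optimistic max–min step from [DKM19], and the treatment of a wrong candidate $x_t$ also appears in [PBC25]. The bonus is modeled on MOSS [AB09]. The bets are likelihood ratios against a reverse information projection, as in [GHK24].

A duel is a form of the search for a biased coin [CK14, JHR16]. Comparisons by several oracles of unknown accuracy also arise in ranking [JWGF25]. Our decreasing thresholds follow an idea of [GM16], and the trade between breadth and depth is familiar from [JHR16] and Hyperband [LJD+18]. Knockouts with growing repetition come from [FRPU94], and the find-then-verify structure is as in [Kar16]. The new step in Section 4 is to balance the length of the shortlist against the variance of the duels, which removes the factor $n$ that a tournament would otherwise cost.

The iterated-logarithm lower bound is due to Farrell [Far64], and our proof follows the method of [CL15]. With one crowd, the problem is sequential mode estimation [SCKG20, JSG+22]. Recent work on querying several language models [LLL+26] allows different costs, but assumes known response distributions.

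## 8 Open questions

Two gaps remain. For general profiles, Theorems 4.1 and 4.3 differ by a factor of up to $\log 2k$ in the search term. The square-root terms in Theorems 5.1 and 5.4 differ by $\sqrt{\log n}$.

It would also be useful to have one algorithm that combines the leading constant of Theorem 5.1 with the adaptivity of Theorem 4.1. Finally, our constants are large, and we have not tested the algorithms experimentally.

## References

- [AAKS13] I. Abraham, O. Alonso, V. Kandylas, A. Slivkins. Adaptive crowdsourcing algorithms for the bandit survey problem. COLT 2013; arXiv:1302.3268.
- [AB09] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT 2009.
- [AD14] S. Agrawal, N. Devanur. Bandits with concave rewards and convex knapsacks. arXiv:1402.5758.
- [Che59] H. Chernoff. Sequential design of experiments. Ann. Math. Statist., 1959.
- [CK14] K. Chandrasekaran, R. Karp. Finding a most biased coin with fewest flips. COLT 2014.
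- [CL15] L. Chen, J. Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774.
- [DKM19] R. Degenne, W. Koolen, P. Ménard. Non-asymptotic pure exploration by solving games. arXiv:1906.10431.
- [Far64] R. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. Ann. Math. Statist., 1964.
- [FRPU94] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. SIAM J. Comput., 1994.
- [GHK24] P. Grünwald, R. de Heide, W. Koolen. Safe testing. J. R. Stat. Soc. B, 2024.
- [GK16] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT 2016.
- [GM16] O. Grossman, D. Moshkovitz. Amplification and derandomization without slowdown. FOCS 2016.
- [JHR16] K. Jamieson, D. Haas, B. Recht. On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037.
- [JSG+22] S. Jain et al. PAC mode estimation using PPR martingale confidence sequences. arXiv:2109.05047.
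- [JWGF25] T. Jin, Y. Wu, Q. Gu, F. Farnoud. Ranking with multiple oracles: from weak to strong stochastic transitivity. ICML 2025.
- [Kar16] Z. Karnin. Verification based solution for structured MAB problems. NeurIPS 2016.
- [KCG16] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.
- [LJD+18] L. Li et al. Hyperband: a novel bandit-based approach to hyperparameter optimization. JMLR, 2018.
- [LLL+26] G. Li et al. Sequential sampling for binary classification: two LLMs are (almost) all you need. arXiv:2604.01086.
- [PBC25] R. Poiani, M. Bernasconi, A. Celli. Non-asymptotic analysis of (Sticky) Track-and-Stop. arXiv:2505.22475.
- [SCKG20] D. Shah, T. Choudhury, N. Karamchandani, A. Gopalan. Sequential mode estimation with oracle queries. arXiv:1911.08197.
- [WSZS25] D. Wu, C. Shi, R. Zhou, C. Shen. Cost-aware optimal pairwise pure exploration. arXiv:2503.07877.

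## Appendix: the deferred proof from Section 5

*Proof of Lemma 5.2.* Fix $i$ and $u>0$. For $j\in\mathbb Z$, let $Y_j=2^ju\,\sup_{s\ge2^ju}\rho_i(s)^2$.

If $2^ju<c_i$, then $Y_j\le1$. Otherwise apply (10) with $m=\lfloor2^ju/c_i\rfloor\ge2^ju/(2c_i)$. In both cases $\mathbb P(Y_j>2\ell+2z)\le e^{-z}$ for $z\ge0$. Hence
$$\|Y_j\|_2\le5\ell,\qquad\|(Y_j-2\ell-2z)_+\|_2\le3e^{-z/2}.$$
For $s\in[2^ju,2^{j+1}u)$ we have $\rho_i(s)^2\le2Y_j/s$.

(a) Take $u=t/k$. If $j<0$ and $s\in[2^ju,2^{j+1}u)$, then $\beta(s,t)^2\ge4(\ell+z_j)/s$, where $z_j=2^{(|j|-1)/4}-1$. Since $(\rho-\beta)_+^2\le(\rho^2-\beta^2)_+$,
$$\zeta_{i,t}^2\le\frac2u\Big(\sum_{j\ge0}2^{-j}Y_j+\sum_{j<0}2^{|j|}(Y_j-2\ell-2z_j)_+\Big).$$
The right side has $L^2$ norm at most $C\ell/u$.

(b) Take $u=T/k$, and put
$$\xi_i=8\ell+4\sum_{j\in\mathbb Z}2^{-(|j|-1)/4}Y_j,\qquad r_i(s)^2=\frac{\xi_i}s\Big((s/u)^{1/4}+(u/s)^{1/4}\Big).$$
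Then $\|\xi_i\|_2\le C\ell$. The function $r_i$ is decreasing, and $r_i(s)^2\le3r_i(2s)^2$. On $[2^ju,2^{j+1}u)$ the factor in parentheses is at least $2^{(|j|-1)/4}$. So $r_i(s)^2\ge2\rho_i(s)^2+2\beta(s,t)^2$ for all $t\le T$.

Let $v_i=1+A_i/u$. By monotonicity and direct integration, for $s\ge0$ and $s\ge\eta^2u$ respectively,
$$\Big(\int_s^{s+A_i}r_i\Big)^2\le C\xi_i\,u\,v_i^{5/4},\qquad\int_s^{s+A_i}r_i^2\le4\xi_i\big(v_i^{1/4}+\eta^{-1/2}\big).$$
So we may take $X_i=C\xi_iv_i^{1/4}$. Since $\sum_iv_i^{1/2}\le\sum_iv_i\le2k$, Cauchy–Schwarz gives
$$\mathbb E\Big(\sum_iX_i\Big)^2\le Ck\sum_i\mathbb E\xi_i^2\le Ck^2\ell^2.\qquad∎$$
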